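# Learning to Discover: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen, Kveton and Bhamidipati bounded the regret of Bayesian generalized binary search when the distribution of the targets is unknown. We give a short, self-contained proof of their theorem, for both exact and greedy search. A variance computation replaces the high-probability argument, and a direct count over pairs of items replaces the appeal to adaptive submodularity. The proof also sharpens both bounds. In particular, the scaled regret of greedy search is bounded uniformly in time.

## 1 Introduction

A person who browses a large catalog through menus is in effect answering questions about the item they want. A system that knows which items the person tends to want can ask fewer questions. When the questions are binary and the target has a known distribution $\pi^*$, minimizing the expected number of questions is the problem of *generalized binary search* [4].

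Wen, Kveton and Bhamidipati [11] studied the repeated game in which $\pi^*$ is unknown; see also the subsequent work with Eriksson [12]. Their algorithm plans each search, exactly or greedily, for the posterior mean of $\pi^*$. Their main result [11, Theorem 2] bounds its regret in both cases. The proof outlined for the exact case shows that an accurate estimate gives a good policy, bounds the probability of an inaccurate estimate by Hoeffding's inequality, and combines the two. The proof for the greedy case is omitted. Its benchmark comes from the approximation ratio $1+\ln(1/\min\pi^*)$ of Golovin and Krause [6], in whose derivation Nan and Saligrama [9] later found an error. The effect of a misspecified distribution was also studied by Cuong, Ye and Lee [3], who bound it by an $\ell_1$ distance.

Our proof has two lemmas and uses none of these results. The first says that the estimated cost of a policy is accurate *in expectation*, even if the policy is chosen from the data. It follows from the Cauchy–Schwarz inequality and settles the exact case with no tail bound, union bound or failure event. The second says that each badly underestimated item adds at most one question to the greedy guarantee. It takes the place of the theorem of [6], and the same variance computation bounds the number of such items.

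The second lemma is built on the pair-charging argument that Adler and Heeringa [1] gave for uniform weights. We run their argument with general weights, set the light items aside, and retain a little slack in the constant.

## 2 Model

Let $\Phi$ be a finite set of items, identified with their feature vectors. Let $\mathcal Q$ be a finite pool of yes/no questions such that every two items are separated by some question. The user's targets $\phi_0,\phi_1,\dots$ are independent samples from a distribution $\pi^*$ on $\Phi$. Put $p=\min_\phi\pi^*(\phi)$. We assume $p>0$, which the thresholds in [11] require, and $|\Phi|\ge2$, since otherwise there is no regret.

The *version space* is the set of items consistent with the answers so far. A *policy* $T$ is a decision tree that asks new questions until the version space is a single item. It asks $N(T,\phi)\le|\mathcal Q|$ questions when the target is $\phi$. Its cost under a distribution $w$ is
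$$L_w(T)=\sum_{\phi\in\Phi}w(\phi)N(T,\phi).$$
A policy is *optimal* for $w$ if it minimizes $L_w$. It is *greedy* for $w$ if every question splits the $w$-mass of the current version space as evenly as possible [4]. Ties may be broken in any way. We write $L=L_{\pi^*}$, fix a policy $T^*$ that is optimal for $\pi^*$, and put $L^*=L(T^*)$.

Call a policy *proper* if every question splits the version space into two nonempty parts. For strictly positive $w$, greedy policies are proper. So are optimal policies, because deleting a useless question lowers the cost. A proper policy discards at least one item per question, so
$$1\le N(T,\phi)\le|\Phi|\le 1/p. \tag{1}$$
This depth bound is familiar from the weight-rounding argument of [8].

For known $\pi^*$, Dasgupta [4] proved that the greedy policy is within a factor $4\ln(1/p)$ of optimal. The general covering theorem behind the ratio $1+\ln(1/p)$ in [6] is false [7], and later covering theorems [2, 5] give larger constants. The recent simple analysis of Szyfelbein [10] concerns a different algorithm. Lemma 2 below proves the ratio that we need.

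## 3 Bayesian learning algorithm

The system holds a belief $\mathbb P_t$ about $\pi^*$ and plans for its mean.

> **Algorithm 1** (Wen, Kveton and Bhamidipati [11])
>
> Start from a prior $\mathbb P_0$. In interaction $t=0,1,2,\dots$:
>
> 1. Let $\pi_t=\mathbb E_{\pi\sim\mathbb P_t}[\pi]$.
> 2. Choose $T_t$ optimal for $\pi_t$ (*exact version*) or greedy for $\pi_t$ (*greedy version*).
> 3. Run $T_t$ to find $\phi_t$, and condition $\mathbb P_t$ on $\phi_t$ to obtain $\mathbb P_{t+1}$.

Suppose that $\mathbb P_0=\mathrm{Dir}(\alpha)$ is a Dirichlet prior, with parameters $\alpha(\phi)>0$ summing to $\alpha_0$. Let $n_t(\phi)$ count the occurrences of $\phi$ among $\phi_0,\dots,\phi_{t-1}$. Then
$$\pi_t=\frac{\alpha+n_t}{\alpha_0+t}.$$
In particular, $\pi_t$ is strictly positive and $T_t$ is proper.

## 4 Performance of Bayesian learning algorithm

The Bayesian guarantee of [11] is immediate, since $L_w(T)$ is linear in $w$.

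**Theorem 1:** *In the exact version, $T_t$ minimizes $\mathbb E_{\pi\sim\mathbb P_t}[L_\pi(T)]=L_{\pi_t}(T)$ over all policies $T$.*

For the frequentist guarantee, $\pi^*$ is fixed and the regret at scale $c\ge1$ is
$$\mathbf{Reg}(\tau,c)=\sum_{t=0}^{\tau}\big(\mathbb E L(T_t)-cL^*\big).$$
Put $C=1+\ln(1/p)$ and $b=\max_\phi|\alpha(\phi)-\alpha_0\pi^*(\phi)|$, and fix $0<\delta<\frac12$. As in [11], let $\tau_1$ be the least positive integer $t$ such that
$$t^{\delta-\frac12}\le\tfrac13,\qquad 4b<p\,t^{\frac12+\delta},\qquad (p\,t^\delta)^2\ge2\ln t. \tag{2}$$
Define $\tau_2$ in the same way with $\frac1{32C}$ in place of $\frac13$, so that $\tau_2\ge\tau_1$. For $i=1,2$, write
$$\Delta_i(\tau)=\tau^{\frac12+\delta}-(\tau_i-1)^{\frac12+\delta}.$$

**Theorem 2:** *Let $\mathbb P_0=\mathrm{Dir}(\alpha)$ and $0<\delta<\frac12$. For every integer $\tau\ge0$, the exact version satisfies*
$$\mathbf{Reg}(\tau,1)\le\begin{cases}|\mathcal Q|(\tau+1)&\text{if }\tau<\tau_1,\\[2pt] |\mathcal Q|\tau_1+\dfrac{6}{1+2\delta}L^*\Delta_1(\tau)&\text{if }\tau\ge\tau_1,\end{cases}$$
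*and the greedy version satisfies*
$$\mathbf{Reg}(\tau,C)\le\begin{cases}|\mathcal Q|(\tau+1)&\text{if }\tau<\tau_2,\\ |\mathcal Q|\tau_2&\text{if }\tau\ge\tau_2.\end{cases}$$

This implies [11, Theorem 2] in full. That theorem is the same statement with the positive quantities
$$\frac{2|\Phi||\mathcal Q|}{\tau_1-1}\qquad\text{and}\qquad\frac{36+32C}{1+2\delta}L^*\Delta_2(\tau)+\frac{2|\Phi||\mathcal Q|}{\tau_2-1}$$
added to the bounds for $\tau\ge\tau_1$ and $\tau\ge\tau_2$, respectively.

We now prove Theorem 2. Each interaction contributes at most $|\mathcal Q|$ to the regret, which accounts for all interactions before the relevant threshold. So fix $t\ge\tau_1$, and write $\varepsilon=t^{\delta-1/2}$ and $L_t=L_{\pi_t}$. The first condition in (2) forces $\tau_1\ge9$, and the third then gives $p\tau_1^\delta\ge2$. Since $t\ge\tau_1$, it follows that
$$\varepsilon\le\frac13,\qquad \frac bt\le\frac{p\varepsilon}4,\qquad\frac1{\sqrt t}\le\frac{p\varepsilon}2. \tag{3}$$
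Split the estimation error into bias and noise:
$$\pi_t-\pi^*=\beta+\xi,\qquad \beta=\frac{\alpha-\alpha_0\pi^*}{\alpha_0+t},\qquad \xi=\frac{n_t-t\pi^*}{\alpha_0+t}.$$
The count $n_t(\phi)$ has mean $t\pi^*(\phi)$ and variance at most $t\pi^*(\phi)$. Hence
$$\|\beta\|_\infty\le\frac{p\varepsilon}4,\qquad \mathbb E\|\xi\|_2^2\le\frac1t\le\Big(\frac{p\varepsilon}2\Big)^2. \tag{4}$$

**Lemma 1:** *Every proper policy $T$, even one that depends on the data, satisfies*
$$\mathbb E|L_t(T)-L(T)|\le\varepsilon\,\mathbb E L(T).$$

*Proof.* Let $N$ be the vector $N(T,\cdot)$. Then $\|N\|_1\le L(T)/p$, so $\|N\|_2^2\le L(T)/p^2$ by (1). By Cauchy–Schwarz and (4),
$$\mathbb E|\langle\beta+\xi,N\rangle|\le\|\beta\|_\infty\,\mathbb E\|N\|_1+\sqrt{\mathbb E\|\xi\|_2^2\;\mathbb E\|N\|_2^2}\le\frac\varepsilon4\,\mathbb E L(T)+\frac\varepsilon2\sqrt{\mathbb E L(T)}.$$
The claim follows because $L(T)\ge1$. ∎

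*Proof of Theorem 2, exact version.* Applying Lemma 1 to $T_t$ and to $T^*$ gives
$$(1-\varepsilon)\,\mathbb E L(T_t)\le\mathbb E L_t(T_t)\le\mathbb E L_t(T^*)\le(1+\varepsilon)L^*.$$
Thus $\mathbb E L(T_t)-L^*\le\frac{2\varepsilon}{1-\varepsilon}L^*\le3L^*t^{\delta-1/2}$. The interactions $\tau_1,\dots,\tau$ therefore contribute at most
$$3L^*\int_{\tau_1-1}^{\tau}s^{\delta-\frac12}\,ds=\frac6{1+2\delta}L^*\Delta_1(\tau).\qquad\blacksquare$$

The greedy version needs a substitute for the inequality $L_t(T_t)\le L_t(T^*)$.

**Lemma 2:** *Let $G$ be greedy for a strictly positive distribution $w$, let $T$ be a proper policy, and let $0<\theta\le1$. If $m$ items have weight less than $\theta$, then*
$$L_w(G)\le\Big(\frac12+\ln\frac1\theta\Big)L_w(T)+m.$$

*Proof.* For distinct items $x,y$, exactly one node of $T$ sends them to different children. Let $T_{xy}$ be the version space of the child containing $y$. For fixed $x$, the distinct sets $T_{xy}$ are the sets discarded on the way to $x$. They partition $\Phi\setminus\{x\}$ into $N(T,x)$ *blocks*. Define $G_{xy}$ likewise, and let $S_{xy}=G_{xy}\cup G_{yx}$ be the version space at which $G$ separates $x$ from $y$.

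Among the available splits of $S_{xy}$ into masses $u,v>0$, the most even one minimizes $1/u+1/v=w(S_{xy})/(uv)$. The question with which $T$ separates $x$ from $y$ gives one such split. Its two sides contain $S_{xy}\cap T_{xy}$ and $S_{xy}\cap T_{yx}$, respectively. Hence
$$\frac1{w(G_{xy})}+\frac1{w(G_{yx})}\le\frac1{w(S_{xy}\cap T_{xy})}+\frac1{w(S_{xy}\cap T_{yx})}.$$
Multiply by $w(x)w(y)$ and sum over unordered pairs to obtain
$$L_w(G)=\sum_xw(x)\sum_{y\ne x}\frac{w(y)}{w(G_{xy})}\le\sum_xw(x)\sum_{y\ne x}\frac{w(y)}{w(S_{xy}\cap T_{xy})}. \tag{5}$$
The equality holds because each block of $G$ contributes $1$ to the inner sum.

Fix $x$ and consider the inner sum on the right. Each term is at most $1$, so the items of weight less than $\theta$ contribute at most $m$ in total. In a block $B$ of $T$, list the remaining items $y_1,\dots,y_k$ so that $S_{xy_1}\subseteq\dots\subseteq S_{xy_k}$. This is possible because these sets all lie on the path to $x$ in $G$. Then $w(S_{xy_j}\cap B)\ge W_j:=w(y_1)+\dots+w(y_j)$, so these items contribute at most
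$$\sum_{j=1}^k\frac{w(y_j)}{W_j}\le1+\int_{W_1}^{W_k}\frac{ds}s\le1+\ln\frac{w(B)}\theta\le\ln\frac1\theta+w(B).$$
The last expression is nonnegative, so it is also a valid bound when $k=0$. Summing over blocks and substituting in (5) gives
$$L_w(G)\le m+L_w(T)\ln\frac1\theta+\sum_x\sum_{y\ne x}w(x)w(y).$$
Finally, group the pairs in the double sum by the node of $T$ that separates them. A node whose children have masses $u,v$ contributes $2uv\le(u+v)^2/2\le(u+v)/2$. The same node contributes $u+v$ to $L_w(T)$. The double sum is therefore at most $L_w(T)/2$. ∎

*Proof of Theorem 2, greedy version.* Let $t\ge\tau_2$, so that $\varepsilon\le C\varepsilon\le\frac1{32}$. Apply Lemma 2 with $w=\pi_t$, $G=T_t$, $T=T^*$ and $\theta=3p/4$. Since $\ln\frac43\le\frac13$, it gives
$$L_t(T_t)\le\big(C-\tfrac16\big)L_t(T^*)+m.$$
By (4), every item with $\pi_t(\phi)<3p/4$ has $|\xi(\phi)|\ge p/4-p\varepsilon/4\ge p/6$. Hence
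$$\mathbb E m\le36\,\mathbb E\|\xi\|_2^2/p^2\le9\varepsilon^2\le\varepsilon.$$
Using Lemma 1 as before, and then $CL^*\ge1$, we get
$$(1-\varepsilon)\,\mathbb E L(T_t)\le\big(C-\tfrac16\big)(1+\varepsilon)L^*+\varepsilon\le(1-\varepsilon)CL^*+\big(3C\varepsilon-\tfrac16\big)L^*.$$
The last term is negative because $\frac3{32}<\frac16$. So $\mathbb E L(T_t)\le CL^*$, and no interaction $t\ge\tau_2$ increases $\mathbf{Reg}(\tau,C)$. ∎

## 5 Future work

The proof suggests three directions. The first is dependent targets. The sampling model enters only through (4), so pairwise independent targets are already covered, and Markov targets would call for a corresponding variance estimate.

The second is the dependence on $p$. The exact case uses only the conditions (3) on $\varepsilon$. These hold for $\varepsilon=2/(p\sqrt t)$ once $t\ge t_0=\lceil\max\{36/p^2,4b^2\}\rceil$, so the same proof gives
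$$\mathbf{Reg}(\tau,1)\le|\mathcal Q|t_0+12L^*\sqrt\tau/p.$$
We have not tried to optimize the powers of $p$.

The third is questions with more than two answers. Lemma 1 applies to them unchanged, but the proof of Lemma 2 uses binary splits.
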